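# A Sharp Price Threshold for Best-Response Convergence under Arbitrary Update Orders in Competitive Edge Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the edge caching game of De Pellegrini, Massaro, Goratti and El-Azouzi, content providers buy shares of an operator's cache through a Kelly mechanism. Their simulations suggested that myopic providers reach the Nash equilibrium and that the game has the finite improvement property. We determine how far this holds. The relevant parameter is the *discount* of a provider: the price at which it stops buying, divided by the price it pays.

A bound $\kappa$ on the discounts guarantees the convergence of sequential best responses, for every number of providers and every order in which all of them keep moving, if and only if $\kappa\le e$. With $C$ providers the threshold is $e+\Theta(C^{-1/2})$, and it equals $36$ for $C=2$. When all providers but one have nonincreasing best responses, we find the threshold exactly for every $C$.

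Finally, under any bound $\kappa>1$ there is a three-provider game with a strict improvement cycle. Hence a bound on the discounts guarantees an ordinal potential only when nobody buys cache memory.

## I. Introduction

Edge caching lets a mobile network operator (MNO) rent memory in the radio access network to content providers (CPs). This memory is shared, so the share that one CP obtains depends on what the others buy.

De Pellegrini, Massaro, Goratti and El-Azouzi [1] model this market as a Kelly mechanism with reservation and bounded bids. They show that each CP fills its share by waterfilling, and that the game has a unique Nash equilibrium. In their experiments, three CPs who best respond in random order reach that equilibrium. They suggest that the game has the finite improvement property [2], and report that they could not find a potential.

The question matters to the MNO, who can set prices from equilibrium calculations only if the market settles. We show that the answer depends on the prices themselves. If every CP pays at least $1/e$ of the price at which it would stop buying, best responses converge in every order, for any catalogues and any number of CPs. No smaller constant works.

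First, we use the waterfilling structure to find how steeply a best response can increase at a given price. Next, we show that an arbitrarily weak increase can sustain a cycle once there are enough competitors. We then prove convergence theorems that match this construction: exactly when at most one best response is non-monotone, and up to the constant in the $C^{-1/2}$ term in general.

Sec. II reviews earlier work and Sec. III recalls the model. Best responses are analysed in Sec. IV and the cycles are constructed in Sec. V. Sec. VI proves convergence, Sec. VII treats the finite improvement property, and Sec. VIII concludes. The longer proofs are in the Appendix.

## II. Related Works and main contribution

In aggregative games, best responses do not cycle when they are all nonincreasing or all nondecreasing. This is the theory of Huang [3], Kukushkin [4], Dubey, Haimanko and Zapechelnyuk [5], and Jensen [6]. We use a version of their potential. In the caching game a best response may first rise and then fall, so this potential can increase along a run.

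For lottery contests, which are Kelly games with linear valuations, Ewerhart [7] gives a best-response potential in the symmetric case. Instability for two sufficiently unequal players goes back to Puu [8]. Ghosh and Goldberg [9] and Ghosh [10] prove convergence for homogeneous players and give cycles for heterogeneous ones. In [11], a generalized ordinal potential is shown to require pairwise strategic substitutes or complements at interior equilibria. Our improvement cycle occurs although all best responses are nonincreasing.

More recently, [12] proves convergence of simultaneous best responses in Kelly games with logarithmic utilities. Continuous-time best responses converge in the Kelly mechanism with concave valuations [13], [14]. In [14], they are also shown to converge, at all constant speeds, in $n$-player aggregative games with slopes between $-1$ and $1/(n-2)$. These results do not cover discrete moves in arbitrary order.

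*Main results.* Let $\kappa_c$ be the discount of CP $c$. Sec. IV defines explicit constants $K_C$, with $K_2=36$, $K_3=16$ and $\ln K_C=1+\sqrt{8/C}+O(1/C)$. We prove the following.

- For every $\kappa>K_C$, some game with $C$ CPs and all discounts below $\kappa$ has a best-response cycle (Thm. 1).
- If CPs $2,\dots,C$ have nonincreasing best responses and $\kappa_1\le K_C$, best responses converge (Thm. 2). The cycles of Thm. 1 also have only one non-monotone CP, so $K_C$ is exact for such games.
- In any game with $\ln\kappa_c\le 1+1/(5\sqrt C)$ for all $c$, best responses converge (Thm. 3).
- For every $\kappa>1$, some game with three CPs and all discounts below $\kappa$ has no generalized ordinal potential (Thm. 4).

The convergence theorems cover the random order simulated in [1]. The two-player cycle persists under random order, whereas for $C\ge3$ our cycles use a specific periodic order.

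**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $g_c^i,\ \Lambda_c^i$ | popularity and availability of class $i$ of CP $c$ |
| $b_c\in[0,B_c],\ \lambda_c$ | caching rate and price of CP $c$ |
| $\delta$ | caching rate of the MNO, normalized to $1$ |
| $s,\ p$ | rate opposing a CP and total rate, both including $\delta$ |
| $m_c,\ \kappa_c$ | marginal value per unit price, and discount |
| $\rho_c(s),\ r_c(p)$ | best response as a function of $s$ and of $p$ |

## III. System Model

We use the model of [1] with $C\ge2$ CPs. CP $c$ chooses a caching rate $b_c\in[0,B_c]$ and faces the opposing rate $s=\delta+\sum_{v\ne c}b_v$. It receives the share $x=b_c/(b_c+s)$ of the cache and minimizes the cost

$$V_c(x)+\lambda_cb_c,\qquad V_c(x)=\sum_{i=1}^M g_c^i\,e^{-\Lambda_c^iu_c^ix}. \tag{1}$$

Here $V_c$ is the missed cache rate, and the caching policy $\mathbf u_c$ is a probability vector. A *caching rate optimizer* keeps $\mathbf u_c$ fixed. A *simultaneous optimizer* chooses, for each $x$, the policy minimizing $V_c(x)$. A game may contain both types. The parameters $g_c^i,\Lambda_c^i,\lambda_c,B_c,\delta$ are arbitrary positive numbers. Every such game has exactly one Nash equilibrium [1, Thm. 2].

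**Definition 1 (Discount).** The discount of CP $c$ is $\kappa_c=-V_c'(0)/(\lambda_c\delta)$.

Thus $\kappa_c\lambda_c$ is the lowest price at which $c$ buys nothing even without competitors. For a simultaneous optimizer, $\kappa_c=\max_i g_c^i\Lambda_c^i/(\lambda_c\delta)$.

**Definition 2 (Stability).** A *run* starts from any profile. At each step one CP replaces its rate by its best response, and every CP moves infinitely often. A game is *stable* if every run converges to the Nash equilibrium. We write $\kappa^\star(C)$ for the supremum of those $\kappa$ such that every game with $C$ CPs and $\max_c\kappa_c\le\kappa$ is stable.

From now on rates are measured in units of $\delta$, so that $\delta=1$. We set $m_c=-V_c'/\lambda_c$, which gives $m_c(0)=\kappa_c$. A CP with a single class of availability $\Lambda$ has $m_c(x)=\kappa_ce^{-\Lambda x}$. By choosing its popularity, any positive pair $(\kappa_c,\Lambda)$ can be obtained at any price. All our examples can therefore use a uniform price.

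## IV. Best Responses

### A. Marginal value of cache memory

We need one property of the missed cache rate, proved in the Appendix.

**Lemma 1 (Log-convexity).** *For both types of CP, $m_c$ is positive, continuous and piecewise smooth on $[0,1]$, and $\ln m_c$ is convex. There is $\gamma>0$, depending on the game, such that $\gamma\le-(\ln m_c)'\le\max_i\Lambda_c^i$ for all $c$.*

Derivatives are understood almost everywhere. The derivative of the cost (1) in $b_c$ is $\lambda_c\big(1-m_c(x)(1-x)^2/s\big)$, which is strictly increasing in $b_c$. Hence the best response $\rho_c(s)$, $s\ge1$, is unique. When it is interior, the share $x$ and the total rate $p=s+\rho_c(s)$ satisfy

$$s=m_c(x)(1-x)^2,\qquad p=m_c(x)(1-x),\qquad \rho_c(s)=xp. \tag{2}$$

Along this curve, define

$$E:=-\frac{d\ln p}{d\ln x}=\frac{x}{1-x}-x(\ln m_c)'(x),\qquad \tau:=\frac{d(xp)}{dp}=x-\frac xE. \tag{3}$$

Then $\rho_c'=\tau/(1-\tau)$. Since $E\ge(1+\gamma)x$, we have $-1/(1+\gamma)\le\tau<x$, and (2) keeps $x$ away from $1$. Off this curve $\rho_c$ equals $0$ or $B_c$. Therefore $\rho_c$ is Lipschitz, and $s+\rho_c(s)$ increases with slope at least $1/2$.

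As is usual in aggregative games [15], we define $r_c$ by $r_c(s+\rho_c(s))=\rho_c(s)$, and we extend it by a constant to the rest of $[1,\infty)$. We have $r_c'=\tau$ at interior responses and $r_c'=0$ elsewhere. In particular,

$$\rho_c'\ge-\frac1{2+\gamma},\qquad r_c'(p)\le\min\Big\{1,\frac{r_c(p)}p\Big\}, \tag{4}$$

so $r_c(p)/p$ is nonincreasing.

### B. Largest slope at a given discount

Let $\psi(x)=-2\ln(1-x)-x/(1-x)$. Convexity of $\ln m_c$ gives $-x(\ln m_c)'(x)\le\ln\kappa_c-\ln m_c(x)$. By (2) and (3), every interior response therefore satisfies

$$E+\psi(x)+\ln s\le\ln\kappa_c,\qquad (1-x)^{-2}\le\kappa_c. \tag{5}$$

Since $E=x/(x-\tau)$, this leads us to define, for $0\le\theta<1$,

$$K(\theta)=\inf_{\theta<x\le(1+\theta)/2}\exp\Big(\frac{x}{x-\theta}+\psi(x)\Big),\qquad K_C=K\Big(\frac2{C+1}\Big). \tag{6}$$

**Proposition 1 (Largest slope).** *Let $0\le\theta<1$.*

*i. If $\kappa_c\le K(\theta)$, then $\rho_c'\le\theta/(1-\theta)$.*

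*ii. If $\kappa>K(\theta)$, there is a single-class CP with $\kappa_c<\kappa$ whose response at $s=1$ is interior and has $\rho_c'(1)>\theta/(1-\theta)$.*

*iii. $K(0)=e$, and $K(\theta)=4/(1-\theta)^2$ for $\theta\ge1/2$. As $\theta\to0$, $\ln K(\theta)=1+2\sqrt\theta+O(\theta)$.*

The proof is in the Appendix. Call a CP *monotone* if $\rho_c$ is nonincreasing.

**Corollary 1.** *CP $c$ is monotone if $\kappa_c\le e$, or if $(1+\max_i\Lambda_c^i)B_c\le1$.*

*Proof.* The first case is Prop. 1.i with $\theta=0$. In the second, $x\le x/(1-x)=b_c/s\le B_c$. Hence Lemma 1 and (3) give $E\le1$, and $\tau\le0$. ∎

## V. Best-Response Cycles

**Theorem 1 (Cycles).** *Let $C\ge2$ and $\kappa>K_C$. There is a game with $C$ single-class CPs and all discounts below $\kappa$, in which CPs $2,\dots,C$ are monotone and the periodic order*

$$1,\,2,\,3,\dots,C,\ \ 1,\,C,\,C-1,\dots,2$$

*has a cycle of $2C$ strictly improving best responses. Runs in this order join the cycle from an open set of initial profiles.*

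*Proof.* Let $n=C-1$. For $\theta=2/(C+1)$ we have $\theta/(1-\theta)=2/n$. Take CP 1 from Prop. 1.ii, so that $\kappa_1<\kappa$ and $\rho_1'(1)>2/n$. For a small $B\in(0,1/2]$, the responses $b^-=\rho_1(1)$ and $b^+=\rho_1(1+nB)$ are interior, and

$$\Delta:=b^+-b^->2B+B^2 .$$

For $c=2,\dots,C$, set $B_c=B$ and $s_c=1+b^-+(c-2)B$. Since $s_c\ge1$, we have $(s_c+B)^2/s_c<s_c+\Delta$. So we can choose $\kappa_c$, and then an availability $\Lambda_c\in(0,1]$, such that

$$\frac{(s_c+B)^2}{s_c}<\kappa_ce^{-\Lambda_c}<\kappa_c<s_c+\Delta. \tag{7}$$

The first inequality gives $\rho_c=B$ in a neighbourhood of $s_c$. The last gives $\rho_c(s_c+\Delta)=0$. These CPs are monotone by Corollary 1. Moreover $\kappa_c<1+nB+b^+\le\kappa_1$, by (2) applied to CP 1.

Start from $(b^+,0,\dots,0)$. The moves are as follows.

1. CP 1 faces $s=1$ and plays $b^-$.
2. For $c=2,\dots,C$ in turn, CP $c$ faces $s_c$ and plays $B$.
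3. CP 1 faces $1+nB$ and plays $b^+$.
4. For $c=C,\dots,2$ in turn, CP $c$ faces $s_c+\Delta$ and plays $0$.

The initial profile is restored. Every move changes a rate to the unique best response, so it is a strict improvement. From a nearby initial profile, the moves in step 2 are still exactly $B$, and the run joins the cycle in step 3. ∎

For $C=2$ the order plays no role, since a repeated move changes nothing. Every run started on this cycle then follows it, including a run in random order.

### Discussion: update order and waterfilling

The small CPs leave in the reverse of the order in which they enter. Each of them therefore sees the same small competitors at both of its moves, and reacts in full to the change made by CP 1. The $n$ reactions add up, as simultaneous reactions do in Theocharis's Cournot model [16]. This is why a slope just above $2/n$ suffices.

The constant $e$ comes from Lemma 1 and does not hold for general Kelly games. Given $\kappa_1>1$, choose $x_0>0$ with $\kappa_1(1-x_0)^2>1$. Consider a bidder whose marginal value is $\kappa_1$ below the share $x_0$ and zero above it. Its response near $s=1$ is $sx_0/(1-x_0)$, so the construction above gives a cycle for large $C$.

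## VI. Convergence to the Nash Equilibrium

### A. An approximate potential

Fix a run and a number $\kappa\ge\max\{1,\kappa_1,\dots,\kappa_C\}$. Shift time so that every CP has moved by time $0$, and let $p_t$ be the total rate after move $t$. Then

$$1\le p_t\le\kappa\qquad(t\ge0). \tag{8}$$

Indeed, a move to a positive rate leaves $p\le m_c(x)(1-x)\le\kappa$, and later moves to zero cannot raise $p$. If every move so far has been to zero, then $p_t=1$.

Let $\pi_c(t)$ be the total rate just after the last move of $c$ up to time $t$, so that $b_c(t)=r_c(\pi_c(t))$. If $c$ moves at time $t\ge1$, let $t^-$ be the time of its previous move, and put

$$h_t=p_t-p_{t^-},\qquad d_t=p_t-p_{t-1}=r_c(p_t)-r_c(p_{t^-}).$$

With $J_t$ the interval between $p_{t^-}$ and $p_t$, the *gain* of this move is

$$G_t=2\int_{J_t}\Big[\operatorname{sgn}(h_t)\big(r_c(q)-r_c(p_{t^-})\big)\Big]^+dq .$$

Moves of monotone CPs have zero gain. For a function $\phi$ with Lipschitz derivative, define

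$$\Phi_\phi(t)=\phi(p_t)-\sum_c\int_1^{\pi_c(t)}\phi'(q)\,r_c'(q)\,dq .$$

We write $\Phi$ for the case $\phi(q)=q^2/2$. This is a version of the potential of [3], [5], and it is bounded along the run.

**Lemma 2 (One move).** *If $0\le\phi''\le1$, then $\Phi_\phi(t)-\Phi_\phi(t-1)\le G_t/2$. Moreover, if the mover $c$ faced $s^-$ at time $t^-$ and faces $s$ at time $t$, then*

$$\Phi(t)-\Phi(t-1)=\int_{s^-}^{s}\big(\rho_c(\sigma)-\rho_c(s^-)\big)\,d\sigma\le\frac{G_t-d_t^2}{2}. \tag{9}$$

Summing (9) gives, uniformly in $N$,

$$\sum_{t=1}^N d_t^2\le\sum_{t=1}^N G_t+O(1). \tag{10}$$

The next lemma is the main tool. It bounds the drift of the total rate by a quantity that depends on how many CPs move, and not on how many moves they make.

**Lemma 3 (Drift).** *Let $0\le t_1\le t_2$, and suppose that at most $k$ distinct CPs move in $(t_1,t_2]$. Then*

$$|p_{t_2}-p_{t_1}|\le\Big(k\sum_{t_1<t\le t_2}d_t^2\Big)^{1/2}+\Big(\kappa k\sum_{t_1<t\le t_2}G_t\Big)^{1/2}.$$

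Both lemmas are proved in the Appendix. Without the gains, Lemma 3 resembles Sakai's estimate for products of orthogonal projections [17]. To handle the gains we use truncated convex functions $\phi$, in the spirit of Kruzhkov's entropies [18].

**Corollary 2.** *If $\sum_tG_t<\infty$, the run converges to the Nash equilibrium.*

*Proof.* By (10) and Lemma 3, $p_t$ is a Cauchy sequence, with some limit $p^*$. Every CP moves infinitely often, so $b_c(t)\to r_c(p^*)$. By continuity of the $\rho_c$, every CP best responds in the limit profile. ∎

### B. One non-monotone provider

**Theorem 2 (Exact threshold).** *If CPs $2,\dots,C$ are monotone and $\kappa_1\le K_C$, the game is stable.*

*Proof.* Let $n=C-1$. By (4), the response of a monotone CP has slopes in $[-1/(2+\gamma),0]$. For its moves, the integral in (9) is nonpositive, and the integrand has absolute value at least $|d_t|-|s-\sigma|/(2+\gamma)$. Since $|s-s^-|\ge(2+\gamma)|d_t|$, such a move lowers $2\Phi$ by at least $(2+\gamma)d_t^2$.

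Let $t^-\ge0$ and $t$ be consecutive moves of CP 1. Between them, its opposing rate changes by $w=p_{t-1}-p_{t^-}$. Put $D=\sum_{t^-<j<t}d_j^2$. The intermediate moves have zero gain, so Lemma 3 gives $w^2\le nD$.

By Prop. 1.i we have $\rho_1'\le2/n$. By (9), move $t$ therefore raises $2\Phi$ by at most $2w^2/n$. Hence

$$2\Phi(t)-2\Phi(t^-)\le\frac2nw^2-(2+\gamma)D\le-\frac\gamma n w^2 .$$

Since $\Phi$ is bounded, the values $w^2$ are summable over the moves of CP 1. For these moves, (4) and $|\rho_1'|\le2$ give $G_t\le h_t^2=(w+d_t)^2\le9w^2$. Corollary 2 applies. ∎

### C. General solution

**Theorem 3 (Arbitrary providers).** *If $\ln\kappa_c\le1+\dfrac1{5\sqrt C}$ for all $c$, the game is stable.*

The full proof is in the Appendix; here is the outline. Write the bound as $\ln\kappa_c\le1+\varepsilon$. The gain of a move is at most $\varepsilon b\,h_t^2$, where $b$ is the rate being replaced. A positive gain also requires the total rate to be $1+O(\varepsilon)$ at time $t^-$ or at time $t$. So the rates $b$ involved at any one time add up to $O(\varepsilon)$. Lemma 3 and (10) then bound the total gain by $O(\varepsilon^2C)$ times itself, plus a constant.

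**Corollary 3 (Price threshold).** *For every $C\ge2$,*

$$1+\frac1{5\sqrt C}\ \le\ \ln\kappa^\star(C)\ \le\ \ln K_C=1+\sqrt{\frac8C}+O\Big(\frac1C\Big),$$

*and $\kappa^\star(2)=36$. All games with discounts at most $\kappa$, with any number of CPs, are stable if and only if $\kappa\le e$.*

*Proof.* Everything follows from Thms. 1 and 3 and Prop. 1.iii, except for $\kappa^\star(2)\ge36$.

Let $\kappa_1,\kappa_2\le36$. By (4) and Prop. 1, both responses have slopes in $[-1/(2+\gamma),2]$. So all difference quotients of $b\mapsto\rho_1(1+\rho_2(1+b))$ exceed $-1$, and this map has no point of least period two. By Coppel's theorem [19], every orbit of a continuous self-map of a compact interval without such points converges. Up to repeated moves, a run is such an orbit, and its limit is the equilibrium. ∎

**Remark 1 (Other aggregative games).** Consider any $C$-player game on compact intervals whose unique best responses are Lipschitz functions of the opponents' total, with slopes bounded below by a constant greater than $-1$. Suppose that $r_c'\le\tau_c$, where $\tau_c\ge0$ and $T=\sum_c\tau_c\le1/(5C)$. Then every run converges to an equilibrium; the changes to the proof are given in Appendix E. The order $1/C$ is optimal, since the games of Thm. 1 can have $T$ arbitrarily close to $2/(C+1)$.

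## VII. The Finite Improvement Property

If all $\kappa_c\le1$, each cost is strictly increasing in the CP's own rate. Then $\sum_cb_c$ is an ordinal potential, and nobody caches at equilibrium. Under any larger bound on the discounts, improving moves can cycle.

**Theorem 4 (Improvement cycles).** *For every $\kappa>1$ there is a game with three monotone single-class CPs and all discounts below $\kappa$ that has a cycle of $22$ strict unilateral improvements. This game has no generalized ordinal potential and does not have the finite improvement property.*

The proof is in the Appendix. For discounts near $1$, the cost-preserving moves act, to first order, by permuting four numbers. We choose a closed sequence of such moves whose second-order errors push these numbers apart. Making each move slightly improving then brings them back exactly.

## VIII. Conclusions

In the caching game of [1], prices of at least $1/e$ of the level at which each CP stops buying guarantee the convergence of best responses in every order. This constant is optimal, and the extra margin available with $C$ CPs has order $C^{-1/2}$. The convergence cannot in general be explained by an ordinal potential.

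We have not determined the constant in the $C^{-1/2}$ term when several CPs are non-monotone. It is natural to ask whether $\kappa^\star(C)=K_C$ for all $C$. For $C\ge3$, the threshold under uniformly random order may be larger than $\kappa^\star(C)$, and we do not determine it.

## Appendix

### A. Proof of Lemma 1

We drop the index $c$. For a fixed policy, $\lambda m(x)=\sum_ig^i\Lambda^iu^ie^{-\Lambda^iu^ix}$. A positive sum of exponentials is log-convex, and $-(\ln m)'$ is a weighted average of the nonzero numbers $\Lambda^iu^i$.

For a simultaneous optimizer, put $y_i=u^ix$ and minimize $\sum_ig^ie^{-\Lambda^iy_i}$ subject to $y\ge0$ and $\sum_iy_i=x$. The KKT conditions give the waterfilling solution of [1]. For a multiplier $0<\nu\le\max_ig^i\Lambda^i$,

$$x=\sum_i\frac{[\ln(g^i\Lambda^i)-\ln\nu]^+}{\Lambda^i},\qquad V=\sum_i\min\Big\{g^i,\frac\nu{\Lambda^i}\Big\}.$$

Let $S$ be the sum of $1/\Lambda^i$ over the classes with $g^i\Lambda^i>\nu$. Then $dx/d\nu=-S/\nu$ and $dV/d\nu=S$. Hence $\lambda m=\nu$, which is continuous in $x$, and $(\ln m)'=-1/S$. As a function of $x$, $S$ is a nondecreasing step function with values between $1/\max_i\Lambda^i$ and $\sum_i1/\Lambda^i$. All claims follow. ∎

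### B. Proof of Proposition 1

At $x=(1+\theta)/2$ we have $x-\theta=1-x$, so the expression in (6) equals $4/(1-\theta)^2$. Thus $K(\theta)\le4/(1-\theta)^2$.

*i.* Suppose that some interior response, with share $x$, has $\tau>\theta$. Then $x>\tau>\theta$. If $x>(1+\theta)/2$, the second inequality in (5) gives $\kappa_c>4/(1-\theta)^2\ge K(\theta)$. Otherwise, the first gives

$$\ln\kappa_c\ge\frac x{x-\tau}+\psi(x)>\frac x{x-\theta}+\psi(x)\ge\ln K(\theta).$$

Both cases contradict the hypothesis.

*ii.* By continuity there are $\theta<\tau<x<(1+\theta)/2$, with $\tau$ as close to $\theta$ as we like, such that $x/(x-\tau)+\psi(x)<\ln\kappa$. Set

$$\Lambda=\frac1{x-\tau}-\frac1{1-x}>0,\qquad \kappa_c=\frac{e^{\Lambda x}}{(1-x)^2},\qquad B_c=\kappa .$$

Then $\ln\kappa_c=x/(x-\tau)+\psi(x)<\ln\kappa$. By (2), the response at $s=1$ is interior and has share $x$. By (3), $r_c'=\tau$ there, so $\rho_c'(1)=\tau/(1-\tau)$.

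For Remark 1, note that $\tau$ is the largest slope of $r_c$. Indeed, the slope at share $y$ is $y-(\Lambda+1/(1-y))^{-1}$, which increases with $y$, and the share is largest at $s=1$.

*iii.* We have $\psi(0)=0$ and $\psi'(x)=1-x^2/(1-x)^2$. So $\psi$ is concave, increases on $[0,1/2]$, decreases afterwards, and satisfies $\psi(x)=x+O(x^3)$. This gives $K(0)=e$. For $\theta\ge1/2$ both terms in the exponent of (6) decrease in $x$, so the infimum is at the right endpoint.

For the asymptotics, observe that

$$\frac x{x-\theta}+x=1+\theta+\frac\theta{x-\theta}+(x-\theta)\ge1+2\sqrt\theta+\theta,$$

with equality at $x=\theta+\sqrt\theta$. So the minimum of the exponent over $x\le3\sqrt\theta$ is $1+2\sqrt\theta+O(\theta)$. For $3\sqrt\theta\le x\le(1+\theta)/2$ and small $\theta$, concavity gives $\psi(x)\ge2\sqrt\theta$, so the exponent is at least $1+2\sqrt\theta$. ∎

### C. Proof of Lemma 2

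Only $p$ and $\pi_c$ change at time $t$. Integrating by parts,

$$\Phi_\phi(t)-\Phi_\phi(t-1)=\big[\phi(p_t)-\phi(p_{t-1})-\phi'(p_t)d_t\big]+\int_{p_{t^-}}^{p_t}\phi''(q)\big(r_c(q)-r_c(p_{t^-})\big)\,dq .$$

The bracket is nonpositive by convexity, and the integral is at most $G_t/2$.

For $\phi(q)=q^2/2$ the bracket equals $-d_t^2/2$, which gives the inequality in (9). The substitution $q=\sigma+\rho_c(\sigma)$ turns the integral into

$$\int_{s^-}^s\big(\rho_c(\sigma)-\rho_c(s^-)\big)\big(1+\rho_c'(\sigma)\big)\,d\sigma=\int_{s^-}^s\big(\rho_c(\sigma)-\rho_c(s^-)\big)\,d\sigma+\frac{d_t^2}2,$$

which gives the equality. ∎

### D. Proof of Lemma 3

If $p_{t_2}\ge p_{t_1}$, let the *record* be the running maximum of $p$ since time $t_1$, and let "beyond" mean "above". Otherwise use the running minimum and "below". It suffices to bound the total advance of the record.

Call a move *fresh* if it is the mover's first in $(t_1,t_2]$. There are at most $k$ fresh moves, and a fresh move $t$ advances the record by at most $|d_t|$. The other moves form at most $k$ blocks of consecutive times, each following a fresh move.

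Consider a block $(a,a']$ that advances the record from $H$ to $H'\ne H$, and let $j\in(a,a']$ satisfy $p_j=H'$. We claim that

$$(H'-H)^2\le\kappa\sum_{a<t\le a'}G_t. \tag{11}$$

Let $\phi(q)=(q-H)^2/2$ for $q$ beyond $H$, and $\phi(q)=0$ otherwise. Let $F$ be the set of CPs that moved in $(t_1,a]$. Only these CPs move in the block. Neither $p_a$ nor any $\pi_c(a)$ with $c\in F$ is beyond $H$. Writing $\pi_c$ and $b_c$ for the values at time $j$, we get

$$\Phi_\phi(j)-\Phi_\phi(a)=\frac{(H'-H)^2}2-\sum_{\substack{c\in F\\ \pi_c\text{ beyond }H}}\int_H^{\pi_c}(q-H)\,r_c'(q)\,dq .$$

Each $\pi_c$ in this sum lies between $H$ and $H'$. Since $r_c(q)/q$ is nonincreasing and $r_c(\pi_c)=b_c$, in either direction we have

$$\int_H^{\pi_c}(q-H)\,r_c'(q)\,dq=\int_H^{\pi_c}\big(b_c-r_c(q)\big)\,dq\le b_c\frac{(\pi_c-H)^2}{2\pi_c}\le b_c\frac{(H'-H)^2}{2H'}. \tag{12}$$

The last step holds because $(q-H)^2/q$ is convex with minimum at $H$. The rates of all CPs at time $j$ sum to $H'-1$. Together with (8), this yields

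$$\Phi_\phi(j)-\Phi_\phi(a)\ge\frac{(H'-H)^2}{2H'}\ge\frac{(H'-H)^2}{2\kappa}.$$

By Lemma 2 the left side is at most $\frac12\sum_{a<t\le a'}G_t$, which proves (11).

Finally, apply the Cauchy–Schwarz inequality to the fresh moves and, separately, to the blocks. ∎

### E. Proof of Theorem 3

Put

$$\varepsilon=\frac1{5\sqrt C}<\frac17,\qquad \kappa=e^{1+\varepsilon},\qquad z=\frac{4\varepsilon}3<\frac14,\qquad \bar p=1+z.$$

We have $\kappa\le3+\varepsilon$, because this inequality holds at $\varepsilon=0$ and at $\varepsilon=1/7$, and the exponential is convex.

*Step 1: responses increase slowly, and only below $\bar p$.* At an interior response $1-x=s/p$, so

$$\psi(x)+\ln s=2\ln p-\ln s-\frac ps+1 .$$

For fixed $p$ this is nondecreasing in $s\in[1,p]$. It is therefore at least $f(p):=2\ln p-p+1$. By (5), $E\le1+\varepsilon-f(p)$, and by (2), $p\le\kappa$.

The function $f$ is concave, and

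$$f(1)=0,\qquad f(\bar p)\ge z-z^2\ge\varepsilon,\qquad f(\kappa)=3+2\varepsilon-\kappa\ge\varepsilon .$$

Hence $E\le1+\varepsilon$ always, and $E\le1$ when $p\ge\bar p$. At interior responses $r_c'=(1-1/E)\,r_c/p$, and elsewhere $r_c'=0$. It follows that

$$r_c(q')\le r_c(q)\,(q'/q)^\varepsilon\ \text{ for }1\le q\le q',\qquad r_c\text{ is nonincreasing on }[\bar p,\infty). \tag{13}$$

*Step 2: the gain of one move.* Let $\beta_t=r_c(p_{t^-})$ be the rate replaced at time $t$. By (13), for $q\ge p_{t^-}$,

$$r_c(q)-\beta_t\le\beta_t\big((q/p_{t^-})^\varepsilon-1\big)\le\varepsilon\beta_t\,(q-p_{t^-}),$$

and for $1\le q\le p_{t^-}$,

$$\beta_t-r_c(q)\le\beta_t\big(1-(q/p_{t^-})^\varepsilon\big)\le\varepsilon\beta_t\ln(p_{t^-}/q)\le\varepsilon\beta_t\,(p_{t^-}-q).$$

Also, $G_t=0$ if both $p_{t^-}$ and $p_t$ are at least $\bar p$. Thus

$$G_t\le\omega_th_t^2,\qquad \omega_t:=\varepsilon\beta_t\,\mathbf 1\{\min(p_{t^-},p_t)<\bar p\}. \tag{14}$$

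*Step 3: overlapping moves have small total weight.* We claim that for every $j\ge1$,

$$\sum_{t:\ t^-<j\le t}\omega_t\le3\varepsilon^2. \tag{15}$$

The moves in this sum belong to distinct CPs, and the rate $\beta_t$ is in force at times $t^-,\dots,t-1$. Split the moves with $\omega_t>0$ into two groups.

The first group has $p_{t^-}<\bar p$. At the latest of its times $t^-$, all its rates $\beta_t$ are in force and the total rate is below $\bar p$. So these rates sum to at most $z$.

The second group has $p_t<\bar p\le p_{t^-}$. At the earliest of its times $t$, the total rate is below $\bar p$, and all its rates are in force except the one just replaced. By (13), that one satisfies $\beta_t\le r_c(\bar p)\le\bar p\,r_c(p_t)$, where $r_c(p_t)$ is the new rate. So the rates of this group sum to at most $\bar pz$.

The sum in (15) is therefore at most $\varepsilon z(2+z)\le3\varepsilon^2$.

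*Step 4: summation.* If $t^-\ge0$, Lemma 3 and the Cauchy–Schwarz inequality give

$$h_t^2\le C(1+\sqrt\kappa)\sum_{t^-<j\le t}\big(d_j^2+\sqrt\kappa\,G_j\big).$$

At most $C$ moves $t\ge1$ have $t^-<0$. Let $S_N=\sum_{t=1}^NG_t$. Using (14), exchanging the order of summation, and applying (15) and then (10), we obtain

$$S_N\le3\varepsilon^2C(1+\sqrt\kappa)\sum_{j=1}^N\big(d_j^2+\sqrt\kappa\,G_j\big)+O(1)\le3\varepsilon^2C(1+\sqrt\kappa)^2S_N+O(1).$$

Since $\kappa<3.15$, we have $(1+\sqrt\kappa)^2<8$, so the coefficient of $S_N$ is below $24/25$. Hence $S_N$ is bounded, and Corollary 2 completes the proof. ∎

*Changes for Remark 1.* Lemma 2 and (10) are unchanged. The left side of (12) is at most $\tau_c(H'-H)^2/2$, so Lemma 3 holds with $1/(1-T)$ in place of $\kappa$. The inequality in (14) holds with $\omega_t=\tau_c$, where $c$ is the mover, so the sum in (15) is at most $T$. The coefficient in Step 4 becomes $TC\big(1+(1-T)^{-1/2}\big)^2$. This is below $1$ when $T\le1/(5C)\le1/10$.

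### F. Proof of Theorem 4

Let $(A_1,A_2,A_3)=(2,2,6)$. For a small $\eta>0$, set $\kappa_c=1+\eta(10+A_c)$ and $B_c=1$. These discounts are below $\min\{\kappa,e\}$, so the CPs are monotone.

Give all CPs the availability $\Lambda$. Up to a positive factor and an additive constant, the cost of CP $c$ is $b+\kappa_c(e^{-\Lambda x}-1)/\Lambda$. As $\Lambda\to0$ this tends uniformly to $b-\kappa_cx$. It therefore suffices to find a strict cycle for the limit cost, and then take $\Lambda$ small. For the limit cost, a move from $b$ to $b'$ against $s$ is a strict improvement exactly when

$$(b'-b)\Big(\kappa_c-s-b-b'-\frac{bb'}s\Big)>0. \tag{16}$$

*Encoding.* Four tokens occupy positions $0,1,2,3$ and carry values that sum to zero. If $z_i$ is the value in position $i$, the profile is $b_c=\eta(z_c+A_c)$, and the total rate is $1+\eta(10-z_0)$. Initially, positions $0,1,2,3$ hold the tokens $\mathsf L,\mathsf Y,\mathsf U,\mathsf Z$, with values $-1,0,1,0$. We call these their *nominal* values.

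A move of CP $c$ exchanges the tokens in positions $0$ and $c$. Let $\zeta$ and $\zeta'$ be the nominal values of the tokens leaving and entering position $0$. The move also transfers the amount $\eta w$ from the first token to the second, where

$$w=(\zeta+A_c)(\zeta'+A_c)+\tfrac17\operatorname{sgn}(\zeta-\zeta'). \tag{17}$$

Only $b_c$ changes. The CPs move in the order

$$(1\,2)^6\ \ 3\,2\ \ (1\,3)^3\ \ 2\,3 .$$

These $22$ moves return every token to its initial position and never exchange $\mathsf Y$ with $\mathsf Z$. All values stay within $O(\eta)$ of the nominal ones, so all rates are feasible.

*Every move improves.* Here $s+b=1+\eta(10-z_0)$ and $b'=\eta(z_0-\eta w+A_c)$. Hence $\kappa_c-s-b-b'=\eta^2w$. Also,

$$\frac{bb'}s=\eta^2(\zeta+A_c)(\zeta'+A_c)+O(\eta^3),\qquad b'-b=\eta(\zeta-\zeta')+O(\eta^2).$$

The left side of (16) thus equals $\eta^3|\zeta-\zeta'|/7+O(\eta^4)$. This is positive for small $\eta$, because $\zeta\ne\zeta'$.

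*The path closes.* Consider first the product term of (17). In units of $\eta$, its total transfers and the resulting changes of value are as follows.

| Moves | Transfers | $\mathsf L$ | $\mathsf Y$ | $\mathsf U$ | $\mathsf Z$ |
|---|---|---|---|---|---|
| $(1\,2)^6$ | $\mathsf L\to\mathsf Y:8,\ \ \mathsf Y\to\mathsf U:24,\ \ \mathsf U\to\mathsf L:12$ | $4$ | $-16$ | $12$ | $0$ |
| $3\,2$ | $\mathsf L\to\mathsf Z:30,\ \ \mathsf Z\to\mathsf U:6$ | $-30$ | $0$ | $6$ | $24$ |
| $(1\,3)^3$ | $\mathsf U\to\mathsf Y:48,\ \ \mathsf Y\to\mathsf L:32,\ \ \mathsf L\to\mathsf U:38$ | $-6$ | $16$ | $-10$ | $0$ |
| $2\,3$ | $\mathsf U\to\mathsf Z:6,\ \ \mathsf Z\to\mathsf L:30$ | $30$ | $0$ | $-6$ | $-24$ |
| Total | | $-2$ | $0$ | $2$ | $0$ |

In each exchange, the sign term of (17) moves $1/7$ from the token of higher nominal value to the other. Tokens $\mathsf L$ and $\mathsf U$ each take part in $14$ exchanges, so $\mathsf L$ gains $2$ and $\mathsf U$ loses $2$. Token $\mathsf Y$ meets each of $\mathsf L,\mathsf U$ six times, and $\mathsf Z$ meets each of them twice, so neither changes.

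The two contributions cancel exactly, and the initial profile is restored. A generalized ordinal potential would be strictly monotone around this cycle, so none exists. ∎
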